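# A HEAVY BALL OF POSITIVE RADIUS ON A CONVEX GRAPH. OPTIMAL MINIMIZATION UNDER A ROLLING CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be a convex $\mathcal C^1$ function such that a ball of radius $r$ lying above its graph can touch the graph at every point. The gradient of $\Phi$ need not be Lipschitz continuous. We determine how many evaluations of $(\Phi,\nabla\Phi)$ are needed to minimize $\Phi$ within $\varepsilon$, starting within distance $R$ of a minimizer and within height $\Delta\ge3\varepsilon$ of the minimum. In the worst case over all dimensions, and up to universal constants, the answer is

$$1+\frac{R}{\sqrt{r\varepsilon}}+\min\Big\{\Big(\frac Rr\Big)^2,\ \Big(\frac Rr\log\frac\Delta\varepsilon\Big)^{2/3}\Big\}.$$

The lower bound holds for randomized methods, and the upper bound is attained by a deterministic method without line search. Both follow from an integral formula, valid when the ball is replaced by any convex body of revolution satisfying a roundness condition. We also study a spinning ball which rolls without slipping, under gravity and viscous friction, on a smooth convex graph over a Hilbert space. If the curvature is uniformly less than $1/r$ and $\Phi$ has a minimizer, the trajectory converges weakly to a minimizer.

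## Introduction

Throughout, $H$ is a real Hilbert space, $\Phi:H\to\mathbf R$ is convex and $\Sigma$ is its graph. Cabot [3] showed that a material point sliding on $\Sigma$ under gravity and friction obeys

$$(MPM)\qquad \ddot x+\gamma\dot x+\frac{g+\langle\nabla^2\Phi(x)\dot x,\dot x\rangle}{1+|\nabla\Phi(x)|^2}\,\nabla\Phi(x)=0,$$

and he extended to this system the convergence theorem of Alvarez [1]. He concluded that $(MPM)$ is not numerically competitive, and suggested that a real ball, with a positive radius, might produce new terms of interest in Optimization.

We show that it does. A real ball brings two new terms. The first is a gyroscopic force, which couples the spin with the Hessian. The second is the horizontal offset between the contact point $y$ and the centre

$$c=y-\frac{r\,\nabla\Phi(y)}{\sqrt{1+|\nabla\Phi(y)|^2}}.$$

The ball also brings a hypothesis: it must be able to touch $\Sigma$ everywhere. This *rolling condition* bounds the curvature of $\Sigma$, but not the Hessian of $\Phi$. It holds, for a suitable $r$, for $\exp|x|^2$ and $\exp\exp|x|^2$. It gives no bound on the gradient in terms of the height: a cone whose apex is rounded by the ball can be arbitrarily steep below height $r$.

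Our main result (Th. 3.1 and Cor. 3.2) is the optimal complexity of minimization under this condition. The offset is the term which achieves it. The formula of the abstract has two notable consequences.

- If $\varepsilon\le r$ and $\log(\Delta/\varepsilon)\le\sqrt{R/r}$, Nesterov's bound $\sqrt{LR^2/\varepsilon}$ [11] remains true with the curvature $1/r$ in place of the Lipschitz constant $L$ of the gradient.
- Greater heights have a cost, which grows as the power $2/3$ of their logarithm and then saturates at $(R/r)^2$.

Theorem 3.1 treats a whole family of rolling bodies, with the same numerical constants for all of them. The classical smooth convex class is the case of a paraboloid.

Let us describe the closest earlier work. The rolling condition is a form of the anisotropic smoothness of Laude, Themelis and Patrinos [9], who relate it to infimal convolution. The step $y\mapsto c$ is a preconditioned gradient step, for which non-accelerated rates are given in [12]. Our method applies the acceleration of Monteiro and Svaiter [10] to the surface described by the centre. It avoids line searches by the damping device of Carmon, Hausler, Jambulapati, Jin and Sidford [4].

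The exponent $2/3$ already appears for an oracle which minimizes over balls of radius $r$. There, $O((R/r)^{2/3}\log(\Delta/\varepsilon))$ calls suffice and $\Omega((R/r)^{2/3})$ are necessary [4, 5]. Our lower bound smooths a maximum of affine functions, as in [7, 8], and rotates it at random, as in [16]. What is new is a pair of bounds which match in all the parameters and for every round body.

After rescaling, the rolling condition also covers the convex $(L_0,L_1)$-smooth functions of [17]. For these, the method of [15] takes $O(\sqrt{L_0R^2/\varepsilon}+\lceil(L_1R)^{2/3}\rceil\log(\Delta/\varepsilon))$ iterations, each with a line search, and $\log\Delta$ may be of order $L_1R$. The first term alone is obtained in [14] for small enough $\varepsilon$. We obtain $O(1+\sqrt{L_0R^2/\varepsilon}+L_1R)$ evaluations for every $\varepsilon$.

Section 1 sets up the mechanical problem and the geometry of the centre. Section 2 proves global existence and convergence for the rolling ball (Th. 2.1). Section 3 is devoted to the complexity theorem. Section 4 gives a method which needs only the radius, and the application to $(L_0,L_1)$-smooth functions.

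## 1. THE MECHANICAL PROBLEM

### 1.1. The rolling ball

Set $\mathbf E=H\times\mathbf R$ and $\mathbf e=(0,1)$, and denote by $\xi_H$ the component in $H$ of $\xi\in\mathbf E$. Assume that $\Phi$ is $\mathcal C^2$. At $P=(y,\Phi(y))$, with $p=\nabla\Phi(y)$, the upward unit normal is $\mathbf n=(-p,1)/\sqrt{1+|p|^2}$.

The shape operator is the self-adjoint operator $W\ge0$ such that $W\mathbf n=0$ and

$$\langle W\xi,\xi\rangle=\frac{\langle\nabla^2\Phi(y)\xi_H,\xi_H\rangle}{\sqrt{1+|p|^2}}\qquad(\xi\perp\mathbf n).$$

Along any curve of $\Sigma$ we have $\dot{\mathbf n}=-W\dot P$. The graph has *curvature at most $K$* if $W\le K$ everywhere, that is,

$$\langle\nabla^2\Phi(y)h,h\rangle\le K\sqrt{1+|p|^2}\,\big(|h|^2+\langle p,h\rangle^2\big)\qquad(y,h\in H).\tag{1}$$

Consider a ball of unit mass, radius $r<1/K$ and moment of inertia $Jr^2>0$, touching $\Sigma$ at $P$. Its centre $C=P+r\mathbf n$ has velocity $v=(I-rW)\dot P$. Hence

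$$\dot{\mathbf n}=-Bv,\qquad B=W(I-rW)^{-1},\qquad 0\le B\le \frac K{1-rK}.$$

The material point at $C+\xi$ has velocity $v+\Omega\xi/r$, where $\Omega$ is a skew-adjoint Hilbert–Schmidt operator on $\mathbf E$. The ball is subject to gravity $-g\mathbf e$, to a viscous friction $-\gamma v$ applied at its centre, and to a contact force $\mathbf f$ applied at $P$. Here $g,\gamma>0$.

Write $(a\wedge b)\xi=\langle b,\xi\rangle a-\langle a,\xi\rangle b$. The balance of momentum, the balance of angular momentum and the absence of slipping read

$$\dot v=\mathbf f-g\mathbf e-\gamma v,\qquad J\dot\Omega=\mathbf n\wedge\mathbf f,\qquad v=\Omega\mathbf n.\tag{2}$$

In finite dimension such equations are classical; see [6]. Differentiating the last relation, we find

$$(1+J)\mathbf f=J(g\mathbf e+\gamma v-\Omega Bv)+\mathcal R\,\mathbf n,\qquad \mathcal R:=\langle\mathbf f,\mathbf n\rangle=g\langle\mathbf e,\mathbf n\rangle+\langle Bv,v\rangle.$$

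Since $\mathcal R>0$, the ball stays in contact with $\Sigma$. Eliminating $\mathbf f$ shows that (2) is equivalent to the "Rolling Ball" system for $(y,\Omega)$:

$$(RB)\qquad \dot P=(I-rW)^{-1}v,\qquad(1+J)\dot\Omega=\mathbf n\wedge(g\mathbf e+\gamma v-\Omega Bv),\qquad v=\Omega\mathbf n.$$

In particular, the centre satisfies

$$(1+J)\dot v+\gamma v+J\,\Omega Bv+g\mathbf e=\mathcal R\,\mathbf n.\tag{3}$$

For $r=J=0$, the horizontal part of (3) is $(MPM)$. The gyroscopic term $J\Omega Bv$ is linear in the velocity, so it is not negligible near an equilibrium. Unlike the Hessian-driven damping of [2], its power has no fixed sign.

### 1.2. The surface described by the centre

We now allow other shapes. A *round profile* is a continuous, strictly increasing function $\varrho:\mathbf R_+\to\mathbf R_+$ such that $\varrho(0)=0$ and

$$\lambda(s):=\varrho(s)/s\quad\text{is nonincreasing on }]0,+\infty[.$$

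With it we associate

$$\theta(u)=\sup_{s\ge0}\Big\{s|u|-\int_0^s\varrho\Big\},\qquad T(p)=\lambda(|p|)\,p,\quad T(0)=0.$$

The function $\theta:H\to[0,+\infty]$ is convex, lower semicontinuous and coercive, and $\theta(0)=0$. By conjugacy,

$$p\in\partial\theta(u)\iff u=T(p).\tag{4}$$

The rolling body is $\operatorname{epi}\theta$. Its lower boundary has slope $s$ at distance $\varrho(s)$ from its axis.

We denote by $\mathcal F_\varrho$ the class of convex $\mathcal C^1$ functions $\Phi:H\to\mathbf R$ such that *every point of $\Sigma$ belongs to a translate of $\operatorname{epi}\theta$ contained in $\operatorname{epi}\Phi$.* The ball of radius $r$ corresponds to

$$\varrho(s)=\frac{rs}{\sqrt{1+s^2}},\qquad \theta(u)=r-\sqrt{r^2-|u|^2}\quad(|u|\le r),$$

and we then write $\mathcal B_r$ for $\mathcal F_\varrho$. The profile $\varrho(s)=s/L$ gives the convex functions with $L$-Lipschitz gradient.

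The height at which the body rests when its axis passes through $c$ is

$$\Psi(c)=\sup_{u\in H}\{\Phi(c+u)-\theta(u)\}\in\mathbf R\cup\{+\infty\}.$$

This function is convex and $\Psi\ge\Phi$. The next lemma, in the spirit of [9], says that one evaluation of $\nabla\Phi$ performs an exact proximal step on $\Psi$.

**Lemma 1.1.** *Let $\Phi\in\mathcal F_\varrho$, $y\in H$, $p=\nabla\Phi(y)$ and $c(y)=y-T(p)$. Then*

$$\Psi(c(y))\le\Phi(y)\qquad\text{and}\qquad p\in\partial\Psi(c(y)).$$

*In particular $\Psi(x^*)=\min\Phi$ for every minimizer $x^*$ of $\Phi$.*

*Proof of Lemma 1.1.* There are $c\in H$ and $h\in\mathbf R$ such that $\Phi\le h+\theta(\cdot-c)$, with equality at $y$. Thus $\Psi(c)=h\le\Phi(y)$. The tangent hyperplane of $\Phi$ at $y$ supports $h+\theta(\cdot-c)$, so $c=c(y)$ by (4). Finally, for all $x\in H$,

$$\Psi(x)\ge\Phi(x+y-c)-\theta(y-c)\ge h+\langle p,x-c\rangle.\qquad\square$$

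The link with curvature is a version of Blaschke's rolling theorem.

**Lemma 1.2.** *A convex $\mathcal C^2$ function on $\mathbf R^d$ which satisfies (1) with $K=1/r$ belongs to $\mathcal B_r$.*

*Proof of Lemma 1.2.* Let $\theta$, $T$ and $c(\cdot)$ correspond to a ball of radius $r'<r$. We have $DT(p)=r'(1+|p|^2)^{-1/2}(I+pp^{\top})^{-1}$. By (1), the eigenvalues of $DT(p)\nabla^2\Phi(y)$ lie in $[0,r'/r]$, so $c(\cdot)$ is a local diffeomorphism. It is proper because $|c(y)-y|\le r'$. Hence it is a bijection of $\mathbf R^d$.

Fix $y$. The function $\Phi-\theta(\cdot-c(y))$ attains its maximum at some $y'$. This point is interior to the domain, since $\theta$ has infinite slope at the boundary. Therefore $c(y')=c(y)$, and $y'=y$. So the ball of radius $r'$ tangent at $(y,\Phi(y))$ lies in $\operatorname{epi}\Phi$. We conclude by letting $r'\to r$. $\square$

## 2. GLOBAL EXISTENCE AND ASYMPTOTIC BEHAVIOUR

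In this section we assume

$$(\mathcal H)\quad\begin{cases}\Phi\text{ is convex, of class }\mathcal C^2\text{ and bounded from below,}\\ \nabla^2\Phi\text{ is locally Lipschitz continuous,}\\ \text{(1) holds for some }K<1/r.\end{cases}$$

No smallness condition is imposed on the spin.

**Theorem 2.1.** *Assume $(\mathcal H)$ and let $g,\gamma,J>0$.*

(i) *For all initial data $(y_0,\Omega_0)$, the system $(RB)$ has a unique solution on $[0,+\infty[$.*

(ii) *The functions $v$ and $\nabla\Phi(y)$ are square integrable and tend to $0$ as $t\to+\infty$.*

(iii) *If $\operatorname{argmin}\Phi\ne\emptyset$, then $\Phi(y)-\min\Phi$ is integrable and tends to $0$, and $y(t)$ converges weakly to a minimizer of $\Phi$.*

*Proof of Theorem 2.1.* The letter $M$ denotes constants which depend on the trajectory.

*Proof of (i).* The vector field of $(RB)$ is locally Lipschitz continuous, so there is a unique maximal solution. Its mechanical energy is

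$$E=\tfrac12|v|^2+\tfrac J4\|\Omega\|_{HS}^2+g\langle C,\mathbf e\rangle.$$

Since $\langle\Omega,\mathbf n\wedge\mathbf f\rangle_{HS}=-2\langle v,\mathbf f\rangle$, the equations (2) give $\dot E=-\gamma|v|^2$. As $\langle C,\mathbf e\rangle\ge\inf\Phi$, both $v$ and $\Omega$ are bounded, and $v\in L^2$. By $(RB)$, the derivatives $\dot y$ and $\dot\Omega$ are bounded. If the maximal time were finite, $(y,\Omega)$ would have a limit there and the solution could be continued.

*Proof of (ii).* Since $\langle\mathbf n,\mathbf e\rangle>0$, we have $|\mathbf n-\mathbf e|\le\sqrt2\,|\mathbf n_H|$. The scalar product of (3) with $\mathbf e$ is

$$(1+J)\frac d{dt}\langle v,\mathbf e\rangle=-g|\mathbf n_H|^2-\gamma\langle v,\mathbf e\rangle-J\langle\Omega Bv,\mathbf e\rangle+\langle Bv,v\rangle\langle\mathbf n,\mathbf e\rangle.$$

Write $\mathbf e=\mathbf n+(\mathbf e-\mathbf n)$, and use $\langle v,\mathbf n\rangle=0$ and $\langle\Omega Bv,\mathbf n\rangle=-\langle Bv,v\rangle$. The right-hand side is then at most

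$$-g|\mathbf n_H|^2+M|v||\mathbf n_H|+M|v|^2\le-\tfrac g2|\mathbf n_H|^2+M'|v|^2.$$

Integration gives $\mathbf n_H\in L^2$. Both $v$ and $\mathbf n_H$ have bounded derivatives, so they tend to $0$. Hence $\mathbf n\to\mathbf e$, and $p=-\mathbf n_H/\langle\mathbf n,\mathbf e\rangle$ is square integrable and tends to $0$.

*Proof of (iii).* The gyroscopic term is an exact derivative, up to an integrable error. To use this, set

$$u=\Big[C+\frac{1+J}\gamma\,v-\frac J\gamma\,\Omega(\mathbf n-\mathbf e)\Big]_H.$$

By (ii), $q:=u-y$ is square integrable and tends to $0$. From (3) and $\dot{\mathbf n}=-Bv$ we get

$$\gamma\dot u=-m\,p+\zeta,\qquad m=\mathcal R\langle\mathbf n,\mathbf e\rangle,\qquad\zeta=-J\big[\dot\Omega(\mathbf n-\mathbf e)\big]_H.$$

The function $m$ is continuous, positive and tends to $g$, so it lies between two positive constants. Since $\mathbf n\wedge\mathbf e=\mathbf n_H\wedge\mathbf e$, the system $(RB)$ gives $\|\dot\Omega\|\le M(|\mathbf n_H|+|v|)$. Therefore $\zeta\in L^1$.

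Let $x^*$ be a minimizer and $h=\frac12|u-x^*|^2$. By convexity,

$$\gamma\dot h+m\,(\Phi(y)-\min\Phi)\le m|p||q|+|\zeta|(1+h).$$

Gronwall's lemma shows that $h$ is bounded, so the right-hand side is integrable. It follows that $\Phi(y)-\min\Phi\in L^1$ and that $h$ has a limit. Thus $|y(t)-x^*|$ has a limit for every minimizer $x^*$.

Moreover $\Phi(y)-\min\Phi\le|p|\,|y-x^*|\to0$. By weak lower semicontinuity, every weak cluster point of $y(\cdot)$ is a minimizer. These are the two hypotheses of Opial's lemma [13], which yields the weak convergence. $\square$

## 3. COMPLEXITY UNDER THE ROLLING CONDITION

### 3.1. The main result

Fix a round profile $\varrho$ and positive numbers $R,\Delta,\varepsilon$. A function $\Phi\in\mathcal F_\varrho$ is *admissible* if it has a minimizer $x^*$ with $|x^*|\le R$, and $\Phi(0)-\min\Phi\le\Delta$.

The *complexity* $\mathcal K$ is the least integer $m$ with the following property. In every dimension $d$, there is a method, possibly randomized, which evaluates $(\Phi,\nabla\Phi)$ at no more than $m$ adaptively chosen points. For every admissible $\Phi$ on $\mathbf R^d$, it returns with probability at least $1/2$ a point $x$ such that $\Phi(x)-\min\Phi\le\varepsilon$.

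For $\delta>0$, set $\tau_\delta(b)=\varrho(b/\delta)/\delta$ and

$$I(\delta)=\int_\varepsilon^\Delta\frac{\mathbf 1_{\{\tau_\delta(b)<1\}}}{b\,\tau_\delta(b)}\,db=\int_{\varepsilon/\delta}^{\Delta/\delta}\mathbf 1_{\{\varrho(s)<\delta\}}\frac{\delta\,ds}{s\,\varrho(s)}.$$

The first expression shows that $I$ is finite and nondecreasing. Define

$$N^*=\inf\big\{N>0:\ I(R/\sqrt N)\le N\big\}.$$

Then $I(R/\sqrt N)\le N$ for $N>N^*$, and $I(R/\sqrt N)>N$ for $N<N^*$.

**Theorem 3.1.** *For every round profile, and all $R,\varepsilon>0$ and $\Delta\ge3\varepsilon$,*

$$\frac{N^*}9-1\ \le\ \mathcal K\ \le\ 7N^*+3.$$

*The upper bound is attained by a deterministic method which evaluates only gradients and works in any Hilbert space.*

**Corollary 3.2.** *For the class $\mathcal B_r$ and $\Delta\ge3\varepsilon$, the number $1+\mathcal K$ lies between two universal positive multiples of*

$$\mathcal M=1+\frac{R}{\sqrt{r\varepsilon}}+\min\Big\{\Big(\frac Rr\Big)^2,\ \Big(\frac Rr\log\frac\Delta\varepsilon\Big)^{2/3}\Big\}.$$

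We prove the two halves of the theorem in Sections 3.2 and 3.3, and the corollary in Section 3.4.

### 3.2. The method and the upper bound

Let $\delta>0$. On the interval $\{s>0:\varrho(s)<\delta\}$, the function $s\mapsto\frac\delta s\big(\frac\delta{\varrho(s)}-1\big)$ decreases strictly and continuously from $+\infty$ to $0$. For each $A>0$ there is therefore a unique $s=s_\delta(A)$ in this interval such that

$$A+\frac\delta s=\frac{\delta^2}{s\,\varrho(s)},\tag{5}$$

and $s_\delta$ is decreasing.

The state of the method is a triple $(A,x,z)\in\,]0,+\infty[\times H\times H$. One step with parameter $\delta$ goes as follows.

- Set $s=s_\delta(A)$ and $\alpha=\delta/s$. Touch the graph above $y=(Ax+\alpha z)/(A+\alpha)$.
- Compute $p=\nabla\Phi(y)$ and the centre $c=y-T(p)$.
- If $|p|\le s$, the step is *gentle* and $t=1$. Otherwise it is *steep* and $t=\lambda(|p|)/\lambda(s)\in\,]0,1]$.
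- Update

$$A^+=A+t\alpha,\qquad x^+=\frac{(1-t)Ax+t(A+\alpha)c}{A^+},\qquad z^+=z-t\alpha p.$$

The Lyapunov function uses the height $\Psi$ of the body in place of $\Phi$. With $\psi=\Psi-\min\Phi\ge0$, it is

$$\mathcal E=A\,\psi(x)+\tfrac12|z-x^*|^2.$$

**Lemma 3.3.** *If $\mathcal E$ is finite, then $\mathcal E^+\le\mathcal E$. If moreover the step is steep, then $\mathcal E^+\le\mathcal E-\delta^2/2$.*

*Proof of Lemma 3.3.* The point $x^+$ is a convex combination of $x$ and $c$. By convexity of $\psi$ and Lemma 1.1,

$$\begin{aligned}A^+\psi(x^+)-A\psi(x)&\le tA(\psi(c)-\psi(x))+t\alpha\psi(c)\\&\le t\langle p,A(c-x)+\alpha(c-x^*)\rangle\\&=t\alpha\langle p,z-x^*\rangle-t(A+\alpha)\langle p,T(p)\rangle.\end{aligned}$$

In both cases $\langle p,T(p)\rangle\ge t\lambda(s)|p|^2$, and (5) says that $(A+\alpha)\lambda(s)=\alpha^2$. On the other hand,

$$\tfrac12|z^+-x^*|^2-\tfrac12|z-x^*|^2=-t\alpha\langle p,z-x^*\rangle+\tfrac12t^2\alpha^2|p|^2.$$

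Adding, we obtain $\mathcal E^+\le\mathcal E-\frac12(t\alpha|p|)^2$. In a steep step, $t\alpha|p|=\delta\varrho(|p|)/\varrho(s)\ge\delta$. $\square$

Thus each steep step consumes a fixed amount of energy. The next lemma counts the gentle steps.

**Lemma 3.4.** *Let $\Delta\ge3\varepsilon$, $N>N^*$ and $\delta=R/\sqrt N$. Let $(A_k)$ be a nondecreasing sequence with $A_0=R^2/\Delta$. Then at most $4N+2$ indices $k$ satisfy both*

$$A_k<\frac{2R^2}\varepsilon\qquad\text{and}\qquad A_{k+1}\ge A_k+\frac\delta{s_\delta(A_k)}.\tag{6}$$

*Proof of Lemma 3.4.* The sequence $s_k=s_\delta(A_k)$ is nonincreasing. We first check that $s_0\le\Delta/\delta$. By (5),

$$N\delta^2/\Delta=A_0<\delta^2/(s_0\varrho(s_0)).$$

If $s_0>\Delta/\delta$, this gives $\varrho(s_0)<\delta/N$, and we also have $\varrho(s_0)<\delta$. Then $\tau_\delta<\min(1,1/N)$ on $[\varepsilon,\Delta]$, and $I(\delta)>N\log(\Delta/\varepsilon)>N$. This contradicts $N>N^*$.

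We now sort the indices satisfying (6) into three groups.

If $s_k\le\varepsilon/\delta$, then $A_{k+1}-A_k\ge\delta^2/\varepsilon$, while $A_k<2N\delta^2/\varepsilon$. This happens at most $2N+1$ times.

The case $s_{k+1}\le\varepsilon/\delta<s_k$ happens at most once.

In the remaining case, $[s_{k+1},s_k]$ is contained in $[\varepsilon/\delta,\Delta/\delta]\cap\{\varrho<\delta\}$. Put $\tau=\varrho(s_{k+1})/\delta<1$. By (5) and (6),

$$\frac{\delta^2(1-\tau)}{s_{k+1}^2\lambda(s_{k+1})}=A_{k+1}\ge\frac{\delta^2}{s_k^2\lambda(s_k)}.$$

As $\lambda$ is nonincreasing, this gives $s_{k+1}/s_k\le\sqrt{1-\tau}\le1-\tau/2$. For the same reason, $\varrho(s)\le\delta\tau s/s_{k+1}$ when $s\ge s_{k+1}$. Hence

$$\int_{s_{k+1}}^{s_k}\frac{\delta\,ds}{s\varrho(s)}\ge\frac1\tau\Big(1-\frac{s_{k+1}}{s_k}\Big)\ge\frac12.$$

These intervals do not overlap, so there are at most $2I(\delta)\le2N$ of them. $\square$

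*Proof of the upper bound in Theorem 3.1.* Let $N>N^*$ and $\delta=R/\sqrt N$. Start from $A_0=R^2/\Delta$, $x_0=c(0)$ and $z_0=0$. Stop as soon as $A_k\ge2R^2/\varepsilon$.

By Lemma 1.1, $\psi(x_0)\le\Delta$, so $\mathcal E_0\le\frac32R^2$. By Lemma 3.3 there are at most $3N$ steep steps. By Lemma 3.4 there are at most $4N+2$ gentle steps. At the end,

$$\Phi(x_k)-\min\Phi\le\psi(x_k)\le\mathcal E_0/A_k\le\varepsilon.$$

Counting the computation of $x_0$, we have used at most $7N+3$ gradients. This count is an integer, so it is at most $7N^*+3$ when $N$ is close enough to $N^*$. $\square$

### 3.3. The lower bound

*Proof of the lower bound in Theorem 3.1.* Let $0<N<N^*$ and $m=\lfloor N/9\rfloor$. It is enough to prove that $\mathcal K\ge m$, and we may assume $m\ge1$. Set $\delta=R/\sqrt N$ and $\tau=\tau_\delta$, so that $I(\delta)>N$.

*A sequence of heights.* Define

$$b_1=\sup\{b\in[\varepsilon,\Delta]:\tau(b)<1\},\qquad\tau_i=\tau(b_i)\in\,]0,1],\qquad b_{i+1}=b_i(1-\tau_i/2).$$

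For $b\le b_i$, roundness gives $\tau(b)\ge\tau_ib/b_i$. Therefore

$$\int_{b_{i+1}}^{b_i}\frac{db}{b\,\tau(b)}\le\frac1{\tau_i}\Big(\frac{b_i}{b_{i+1}}-1\Big)=\frac1{2-\tau_i}\le1.$$

The same integral over $[\varepsilon,b_1]$ equals $I(\delta)>m$. Hence $b_{m+1}>\varepsilon$.

*The function.* Let $e_1,\dots,e_m$ be orthonormal in $\mathbf R^d$. Set

$$G_i=\frac{b_i}{3\delta},\qquad\ell_i(x)=b_i+G_i\langle e_i,x\rangle,\qquad\chi(x)=2G_1(|x|-R),$$

and, for $1\le j\le m$,

$$f_j=\max\{0,\chi,\ell_1,\dots,\ell_j\},\qquad\Phi_j(y)=\min_c\{f_j(c)+\theta(y-c)\}.$$

The minimum is attained because $\theta$ is coercive and lower semicontinuous. The function $\Phi_j$ is convex, and $0\le\Phi_j\le f_j$. If $c$ attains the minimum, then

$$\partial\Phi_j(y)\subset\partial f_j(c)\cap\partial\theta(y-c).\tag{7}$$

Since $T$ is injective, (4) shows that $\partial\Phi_j(y)$ has a single element. So $\Phi_j$ is $\mathcal C^1$. Moreover $\Phi_j\le f_j(c)+\theta(\cdot-c)$, with equality at $y$. Thus $\Phi_j\in\mathcal F_\varrho$.

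The function $\Phi=\Phi_m$ is admissible. Indeed, it vanishes at $x^*=-3\delta\sum_ie_i$, we have $|x^*|=3\delta\sqrt m\le R$, and $\Phi(0)\le b_1\le\Delta$.

The following two constants do not depend on $d$:

$$D=2R+3\delta+\varrho(2G_1),\qquad\eta=\frac{b_m\tau_m}{12\,G_1}.$$

**Claim 3.5.** *Let $1\le j\le m$. Assume that $|y|>D$, or that $|\langle e_i,y\rangle|\le\eta$ for all $i\ge j$. Then $\Phi(y)=\Phi_j(y)>\varepsilon$ and $\nabla\Phi(y)=\nabla\Phi_j(y)$.*

*Proof of Claim 3.5.* Let $c$ attain the minimum defining $\Phi_j(y)$. It suffices to prove that

$$f_j(c)>\varepsilon\qquad\text{and}\qquad f_j(c)\ge\ell_i(c)\quad(i>j).\tag{8}$$

Indeed, (8) gives $\Phi(y)\le\Phi_j(y)$ and $\Phi_j(y)>\varepsilon$. Since $\Phi\ge\Phi_j$ everywhere, the values and the gradients then agree at $y$.

Let $p=\nabla\Phi_j(y)$. By (7) and (4), we have $y-c=T(p)$, $|p|\le2G_1$, and

$$p=\sum_{i\le j}\mu_iG_ie_i+\beta c\qquad\text{with }0\le\mu_i\le1,\ \beta\ge0.$$

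If $|y|>D$, then $|c|>2R+3\delta$. Hence $\chi(c)>b_1+G_1|c|\ge\ell_i(c)$ for all $i$, which proves (8).

In the other case, write $y_i,c_i,p_i$ for the components along $e_i$. For $i>j$, the number $y_i-c_i$ is a nonnegative multiple of $c_i$. So $|c_i|\le\eta$, and

$$\ell_i(c)\le b_{j+1}+G_1\eta.$$

Next, if $c_j<\min(0,y_j)$, then $0<p_j\le G_j$, and roundness gives

$$y_j-c_j=\lambda(|p|)p_j\le\lambda(p_j)p_j\le\varrho(G_j)\le\delta\tau_j.$$

In all cases, therefore, $c_j\ge-\eta-\delta\tau_j$. Since $2G_1\eta\le b_j\tau_j/6$, we get

$$f_j(c)\ge\ell_j(c)\ge b_j(1-\tau_j/3)-G_1\eta\ge b_{j+1}+G_1\eta.$$

As $b_{j+1}>\varepsilon$, this proves (8). $\square$

*Hiding the directions.* Choose $(e_1,\dots,e_m)$ uniformly at random. Consider a method using $m-1$ evaluations, and fix its random choices. Run it while answering its $j$-th query $y^j$ with $\Phi_j$ in place of $\Phi$, and call its output $y^m$.

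In this run, $y^j$ depends only on $e_1,\dots,e_{j-1}$. Given these vectors, each $e_i$ with $i\ge j$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, the probability that some $y^j$ fails the hypothesis of Claim 3.5 is at most

$$\frac{m^2D^2}{\eta^2(d-m)}.$$

This is less than $1/2$ for large $d$.

Outside this event, the run coincides with the run on $\Phi$, and $\Phi(y^m)-\min\Phi>\varepsilon$. We now average over the random choices of the method. It follows that, for some $(e_1,\dots,e_m)$, the method succeeds with probability less than $1/2$. Hence $\mathcal K\ge m$. $\square$

### 3.4. The case of the ball

*Proof of Corollary 3.2.* Put $\kappa=R/r$, $\nu=R/\sqrt{r\varepsilon}$ and $\Lambda=\log(\Delta/\varepsilon)$. For $\delta=R/\sqrt N$,

$$\frac1{\tau_\delta(b)}=\sqrt{\frac{\kappa^2}N+\Big(\frac{\nu^2\varepsilon}{Nb}\Big)^2}.\tag{9}$$

We always have $I(\delta)\le\kappa\Lambda/\sqrt N+\nu^2/N$. If $N\ge4\kappa^2$, then $1/\tau_\delta(b)\le2\nu^2\varepsilon/(Nb)$ wherever $\tau_\delta(b)<1$, so that $I(\delta)\le2\nu^2/N$. Consequently

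$$N^*\le\max\big\{\sqrt2\,\nu,\ \min\{4\kappa^2,(2\kappa\Lambda)^{2/3}\}\big\}.$$

Conversely, if $N<\min\{\kappa^2,(\kappa\Lambda)^{2/3}\}$, then $\tau_\delta<1$ everywhere and $I(\delta)\ge\kappa\Lambda/\sqrt N>N$. If $\nu\ge1$ and $N\le\nu/2$, then (9) shows that $\tau_\delta<1$ on $[\varepsilon,2\varepsilon]$, and $I(\delta)\ge\nu^2/(2N)>N$.

Thus $1+N^*$ is comparable to $\mathcal M$, and Theorem 3.1 applies. $\square$

**Remark.** Take $\theta(u)=L|u|^q/q$ with $q\ge2$, that is, $\varrho(s)=(s/L)^{1/(q-1)}$. The equation $1/\tau_{R/\sqrt N}(\varepsilon)=N$ has the solution

$$N_0=(LR^q/\varepsilon)^{2/(3q-2)}.$$

The same computation gives $N_0/2\le N^*\le(q-1)N_0$ when $N_0>2$. For $q=2$ we recover the classical complexity $\sqrt{LR^2/\varepsilon}$.

## 4. TWO CONSEQUENCES

### 4.1. A method which knows only the radius

The method of Section 3.2 is tuned with $R$, $\Delta$ and $\varepsilon$. For the ball, a doubling rule similar to that of [4] removes this need.

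Let $c'=c(0)$ and $p'=\nabla\Phi(c')$, and start from

$$x_0=z_0=c(c'),\qquad A_0=\frac r{\sqrt{1+|p'|^2}},\qquad\delta_0=r.$$

Step $k$ uses the parameter $\delta_k$. Set $\delta_{k+1}=2\delta_k$ if this step is steep, and $\delta_{k+1}=\delta_k/2$ if it is gentle.

**Proposition 4.1.** *There is a universal constant $C_0$ with the following property. Let $R\ge r\ge3\varepsilon$ and $\Delta\ge3\varepsilon$, and let $\Phi\in\mathcal B_r$ be admissible. Then $\Phi(x_k)-\min\Phi\le\varepsilon$ for all $k\ge C_0\mathcal M$.*

*Proof of Proposition 4.1.* If $c=y-ap$ with $a>0$ and $p\in\partial\Psi(c)$, then

$$a\psi(c)+\tfrac12|c-x^*|^2\le\tfrac12|y-x^*|^2.$$

Using this twice gives $\mathcal E_0\le R^2/2$. By Lemma 1.1 we also have

$$\Delta\ge\psi(c')\ge\langle p',c'-x_0\rangle\ge r\big(\sqrt{1+|p'|^2}-1\big).$$

Hence $\Delta'=R^2/A_0$ satisfies

$$3\varepsilon\le\Delta'\le\kappa^2(r+\Delta)\le\nu^2\Delta.$$

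Replacing $\Delta$ by $\Delta'$ adds at most $2\log\nu$ to $\Lambda$. Since $1\le\kappa\le\nu$, it adds at most $(2\nu\log\nu)^{2/3}\le2\nu$ to $\mathcal M$. So the number $N^*$ associated with $\Delta'$ is at most $C_1\mathcal M$, for a universal $C_1\ge1$.

Choose $\delta\in r\,2^{\mathbf Z}$ such that $N=R^2/\delta^2$ lies in $]C_1\mathcal M,4C_1\mathcal M]$. We count the steps taken while $A_k<2R^2/\varepsilon$.

By Lemma 3.3, at most $N$ of them are steep with $\delta_k\ge\delta$.

Next, equation (5) can be written $1+A/\alpha=\delta/\varrho(\delta/\alpha)$. Its left-hand side decreases in $\alpha$. Its right-hand side increases in $\alpha$ and is nondecreasing in $\delta$. So, for fixed $A$, the weight $\alpha$ is nonincreasing in $\delta$. A gentle step with $\delta_k\le\delta$ therefore satisfies (6). By Lemma 3.4 applied with $\Delta'$, there are at most $4N+2$ such steps.

Each step counted so far raises $|\log_2(\delta_k/\delta)|$ by one, and every other step lowers it by one. Its initial value is $|\log_2(\sqrt N/\kappa)|\le\log_2N$.

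Thus $A_k\ge2R^2/\varepsilon$ after at most $10N+4+\log_2N$ steps. From then on, $\Phi(x_k)-\min\Phi\le\mathcal E_0/A_k\le\varepsilon$. $\square$

### 4.2. Functions whose Hessian is controlled by the gradient

**Corollary 4.2.** *Let $\Phi$ be convex and $\mathcal C^2$ on $\mathbf R^d$, with $\|\nabla^2\Phi\|\le L_0+L_1|\nabla\Phi|$ and a minimizer $x^*$ such that $|x^*|\le R$. Given $L_0,L_1,R,\varepsilon>0$, a deterministic method finds $x$ with $\Phi(x)-\min\Phi\le\varepsilon$ in*

$$O\Big(1+\sqrt{L_0R^2/\varepsilon}+L_1R\Big)$$

*evaluations of $(\Phi,\nabla\Phi)$. The implied constant is universal.*

*Proof of Corollary 4.2.* We begin with the classical normalized gradient method [11]. Let $m=\lceil L_1R\rceil$ and $h=R/\sqrt m$. Starting from $y_0=0$, set $y_{i+1}=y_i-hw_i$ for $i<m$, where $w_i=\nabla\Phi(y_i)/|\nabla\Phi(y_i)|$. We stop if a gradient vanishes.

With $a_i=\langle w_i,y_i-x^*\rangle\ge0$, we have

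$$|y_{i+1}-x^*|^2=|y_i-x^*|^2-2ha_i+h^2.$$

So all the iterates are within $\sqrt2R$ of $x^*$, and $a_i\le h$ for some $i<m$. For this index, convexity gives $\Phi(y_i)\le\Phi(x^*+a_iw_i)$. By Gronwall's lemma, $|\nabla\Phi(x^*+u)|\le L_0|u|e^{L_1|u|}$. The height of the best iterate above the minimum is therefore at most

$$\Delta=3\varepsilon+L_0R^2e^{\sqrt{L_1R}}.$$

The function $(L_1/L_0)\Phi$ satisfies (1) with $K=\sqrt2L_1$. By Lemma 1.2 it belongs to $\mathcal B_{1/K}$. We apply the method of Section 3.2 to it, starting from the best iterate.

Put $Q=1+\sqrt{L_0R^2/\varepsilon}+L_1R$. In the notation of Section 3.4, we have $\nu=O(Q)$, $\kappa=O(Q)$ and $\Lambda=O(\sqrt Q)$. Hence $\mathcal M=O(Q)$. $\square$

**Further remarks – Other possible developments.** The method of Section 3 is not a discretization of $(RB)$. It keeps the offset between the contact point and the centre, and discards the spin. We do not know whether the spin has an algorithmic use. For $(RB)$ itself we have proved convergence and an integral estimate, but not the pointwise rates which [3] gives for $(MPM)$.

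The lower bound of Theorem 3.1 requires a large dimension. It concerns the whole class $\mathcal F_\varrho$, so it does not show that the term $L_1R$ in Corollary 4.2 is optimal. The complexity in fixed dimension, and the case of bodies which are not round or not of revolution, are left open.
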